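# Bargaining along a River: Justified Objections and the Core of the Sewage Discharge Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sewage discharge game (SDG) of Liu et al. (2023), firms along a linear river can divide their joint profit so that no coalition objects. We ask whether these core allocations are the only ones that survive when objections can be met by counterobjections. We obtain three groups of results. Firstly, for continuous non-decreasing profits and myopic outsiders, the core equals both the Davis–Maschler and the Mas-Colell bargaining set. Concavity is not needed, and utility need only be increasing and unbounded in money, provided that side payments are unrestricted. Secondly, we trace this equivalence to an exchange property that the SDG shares with convex games, superadditive tree games and monotonic veto games. The property holds exactly when the downstream incremental allocation stays in the core under all outside options. Directional-convexity does not imply the equivalence. Thirdly, with transferable utility the kernel of an SDG lies in the relative interior of the core. Even with linear profits, however, it can contain a segment and leave the least core.

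## 1. Introduction

A firm that cuts its discharge into a river leaves room for the firms below it. When this room is worth more downstream, the firms gain from an agreement and must settle on compensation. Liu et al. (2023) model this situation as the sewage discharge game (SDG). Its distinctive feature is free riding: a firm outside a coalition uses whatever room reaches it, up to its capacity. They prove that the core is non-empty although the game is not convex. They also identify a weaker sufficient condition for a non-empty core, directional-convexity.

Convexity gives more than a non-empty core, because it also determines the outcome of bargaining. In a general game, a coalition's objection may carry little weight, since an excluded player can make an equally good offer to some of its members. The allocations at which every objection can be answered form the *bargaining set*. In a convex game this set is the core, and the *kernel*, which balances the bargaining power of each pair of players, is a single point (Maschler et al. 1971). Neither conclusion can be taken for granted on a river. If discharge quotas are enforced, five firms already admit a bargaining outcome outside the core (Example 1).

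This leads to three questions. (i) Can bargaining in the SDG end outside the core? (ii) Does directional-convexity decide the matter, and if not, what does? (iii) Does pairwise bargaining select one allocation?

First, we prove that every efficient allocation outside the core of an SDG admits an objection that cannot be countered, under both standard definitions (Theorem 2). The objection is constructed in one sweep down the river. The theorem allows non-concave profits and income effects.

Second, we isolate the *directional exchange property* behind the proof and characterize it through outside options (Theorem 1). One argument then covers the SDG and three classical families of games. The property also describes how to build every core allocation by fixing payoffs from upstream to downstream (Corollary 1). Directional-convexity does not imply the equivalence, and neither does any other system of linear inequalities valid for all SDGs (Theorem 3).

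Third, we locate the kernel (Theorem 4). A kernel allocation gives a strict incentive to stay to every coalition that has one at some core allocation. It need not be unique, and it need not maximize the smallest such incentive.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4, 5 and 6 treat the exchange property, the bargaining sets and the kernel. Section 7 concludes. All proofs are in the Electronic Companion.

## 2. Literature Review

Our work draws on three lines of research.

### 2.1. Cooperation along Rivers

The river game of Ambec and Sprumont (2002) is convex, so the classical theory applies to it. Ambec and Ehlers (2008) introduce satiation, and hence free riding. They show that the downstream incremental allocation is in the core when outsiders do not cooperate. With consumption capped at satiation, their game is an SDG without decay. Van den Brink et al. (2012) study rivers with several springs. Liu et al. (2023) add pollutant decay and discharge bounds, and construct $2^{n-2}$ marginal vectors in the core.

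We know of no earlier result on the bargaining set or the kernel of a river game with free riding. For concave profits, the inequalities in our Lemma 1 are essentially Proposition 2 and Lemmas 5 and 8 of Liu et al.

### 2.2. Bargaining Sets and Kernels

The bargaining set of Davis and Maschler (1967) equals the core for convex games (Maschler et al. 1971), superadditive tree games (Potters and Reijnierse 1995), and monotonic veto and assignment games (Solymosi 1999). Dutta et al. (1989) treat the bargaining set of Mas-Colell (1989) for convex games. Bahel (2021) proves an equivalence for hyperadditive games with transferable utility. We have not determined how that class relates to ours. The equivalence fails in simple markets (Maschler 1976, Atay et al. 2024).

Solymosi (1999) reduces the equivalence for superadditive games to the balancedness of auxiliary excess games; see also Holzman (2001). The last step in our proof of Theorem 2 adapts Solymosi's construction of an objection. Our contribution is the exchange argument that supplies its input, with or without transferable utility.

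The kernel is a single point for convex, tree and veto games (for the last, see Arin and Feltkamp 1997). It lies in the least core for permutation games (Solymosi 2015). We show that the SDG has neither property.

### 2.3. Relaxations of Convexity

Permutational convexity (Granot and Huberman 1982), directional-convexity and $2/3$-convexity (Bando et al. 2026) each place a marginal vector in the core. We characterize when the marginal vector of a given order stays there under all outside options. This is in the spirit of the exchange characterization of gross substitutes (Fujishige and Yang 2003). Our sweep is the hierarchical procedure of Demange (2004), modified to respect lower bounds and to admit disconnected coalitions.

## 3. Preliminaries

### 3.1. The Discharge Model

Firms $N=\{1,\dots,n\}$ are numbered from upstream to downstream. Firm $i$ discharges $x_i\in[a_i,u_i]$. Pollution levels are
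$$p_0(x)=b_0,\qquad p_i(x)=k_{i-1}p_{i-1}(x)+x_i,$$
with residual rates $k_{i-1}>0$. The vector $x$ is feasible if $p_i(x)\le b_i$ for every $i$.

Firm $i$ is *myopic* if $x_i=\min\{u_i,\ b_i-k_{i-1}p_{i-1}(x)\}$. If all firms are myopic, the levels are $d_0=b_0$ and $d_i=\min\{b_i,k_{i-1}d_{i-1}+u_i\}$. We assume $k_{i-1}d_{i-1}+a_i\le b_i$, so that basic production is always possible.

An *$S$-plan* is a feasible vector in which all firms outside $S$ are myopic. The $S$-plans form a non-empty compact set. The SDG is the game with transferable utility (TU-game)
$$v(S)=\max\Big\{\sum_{i\in S}f_i(x_i): x\text{ is an }S\text{-plan}\Big\}.$$
We assume only that each profit function $f_i$ is continuous and non-decreasing. An SDG is *linear* if $k_i=1$, $a_i=b_0=0$ and $f_i(x)=c_ix$ with slopes $c_i\ge0$. Positive slopes meet all the assumptions that Liu et al. place on profits.

In an *SDG with income effects*, firm $i$ has a continuous utility $U_i(x_i,m_i)$ over discharge and money. It is non-decreasing in $x_i$, and for each $x_i$ it is an increasing bijection of $\mathbb R$ in $m_i$. Side payments within a coalition are unrestricted. Define $F_i(x_i,\alpha_i)$ by $U_i(x_i,-F_i)=\alpha_i$. This is the most that $i$ can pay while keeping utility $\alpha_i$. Coalition $S$ can attain the utilities $\alpha$ exactly when
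$$e(S,\alpha):=\max\Big\{\sum_{i\in S}F_i(x_i,\alpha_i): x\text{ is an }S\text{-plan}\Big\}\ge0. \tag{1}$$

### 3.2. Objections and Counterobjections

A *surplus function* assigns a number $e(S,\alpha)$ to each $S\subseteq N$ and $\alpha\in\mathbb R^n$, with $e(\varnothing,\alpha)=0$. We require that $e(S,\cdot)$ is continuous, depends only on $(\alpha_i)_{i\in S}$, and is a decreasing bijection of $\mathbb R$ in each of these coordinates. A TU-game has the surplus function $e(S,\alpha)=v(S)-\sum_{i\in S}\alpha_i$.

A vector $\alpha$ is *efficient* if $e(N,\alpha)=0$. It is in the *core* $\mathcal C$ if, in addition, $e(S,\alpha)\le0$ for all $S$. An *objection* to $\alpha$ is a pair $(S,\beta)$ such that $\beta\ge\alpha$, $\beta\ne\alpha$, $\beta=\alpha$ outside $S$, and $e(S,\beta)\ge0$.

- The objection is *justified in the sense of Mas-Colell* if $e(T,\beta)\le0$ for every $T$.
- For $i\in S$ and $j\notin S$, it is a *justified objection of $i$ against $j$* if $\beta_l>\alpha_l$ for all $l\in S$, and $e(T,\beta)<0$ for every $T$ containing $j$ but not $i$.

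The efficient vectors with no justified objection of the first kind form the Mas-Colell bargaining set $\mathcal{MB}$. Those with none of the second kind form the Davis–Maschler bargaining set $\mathcal M$. Both contain $\mathcal C$. All our results remain true if the two sets are restricted to individually rational vectors.

For a TU-game, let $s_{ij}(\alpha)=\max\{e(S,\alpha):i\in S,\ j\notin S\}$. The *kernel* of a superadditive game consists of the efficient vectors with $s_{ij}=s_{ji}$ for all $i\ne j$ (Maschler et al. 1971). It is contained in $\mathcal M$ (Davis and Maschler 1965). The *least core* consists of the efficient vectors that minimize $\max_{\varnothing\ne S\ne N}e(S,\alpha)$.

### 3.3. Notation

| Notation | Meaning |
|---|---|
| $[i:j]$ | $\{i,\dots,j\}$, empty if $j<i$ |
| $S\cup i,\ S\setminus i$ | $S\cup\{i\},\ S\setminus\{i\}$ |
| $S^{<i},\ S^{>i}$ | the members of $S$ upstream and downstream of $i$ |
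| tail of $S$ | $\max S$, for $S\neq\varnothing$ |
| $y(S),\ \mathbf 1_S$ | $\sum_{i\in S}y_i$, and the indicator vector of $S$ |
| $y$ is unblocked | $e(S,y)\le0$ for all $S$; efficiency is not required |
| $S$ is tight at $y$ | $e(S,y)=0$; the empty set is always tight |

## 4. Games with Directional Exchange

### 4.1. Exchanging Members between Coalitions

A myopic outsider either operates at capacity or exhausts the river's tolerance. In the first case it can join the coalition without changing any discharge. In the second case it cuts the coalition in two.

**Lemma 1.** *Every SDG has the following properties.*

*(a) If $T$ has tail $i$, then $v(T)\le v(T\setminus i)+f_i(u_i)$.*

*(b) If $i\notin S$, then $v(S\cup i)\ge v(S)+f_i(u_i)$ or $v(S)\le v(S^{<i})+v(S^{>i})$.*

*(c) If all of $T$ is upstream of all of $R$, then $v(T\cup R)\ge v(T)+v(R)$.*

Thus the tail of one coalition can be moved into another without loss of total value, if the upstream members may be rearranged. We take this as a definition, and allow lotteries so that it admits an exact characterization.

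**Definition 1.** A TU-game has the *directional exchange property* if the following holds whenever $T$ has tail $i$ and $i\notin S$. There is a random pair of coalitions $(S',T')$ such that
$$T'\subseteq[1:i-1],\qquad \mathbb E[\mathbf 1_{S'}+\mathbf 1_{T'}]=\mathbf 1_S+\mathbf 1_T,\qquad \mathbb E[v(S')+v(T')]\ge v(S)+v(T).$$

Adding an additive game does not affect this property.

**Proposition 1.** *The following games have the directional exchange property:*

*(a) SDGs, in the order of the river;*

*(b) convex games, in any order;*

*(c) superadditive games in which $v(S)$ is the sum of the values of the components of $S$ in a fixed rooted tree, with every vertex numbered after its descendants;*

*(d) monotonic games in which $v(S)=0$ whenever $n\notin S$.*

### 4.2. Outside Options and the Core

Suppose that each player $i$ may withdraw and collect $\alpha_i$. The resulting game is
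$$v_\alpha(S)=\max_{R\subseteq S}\{v(R)+\alpha(S\setminus R)\}.$$
Its *downstream incremental allocation* pays $v_\alpha([1:i])-v_\alpha([1:i-1])$ to player $i$.

**Theorem 1.** *For a TU-game, the following are equivalent.*

*(i) The game has the directional exchange property.*

*(ii) At every unblocked vector, some tight coalition contains the tails of all non-empty tight coalitions.*

*(iii) For every $\alpha\in\mathbb R^n$, the downstream incremental allocation of $v_\alpha$ is in the core of $v_\alpha$.*

In a convex game, the union of all tight coalitions is tight. Condition (ii) keeps only their tails, which is all that our bargaining argument needs.

**Corollary 1.** *A TU-game with the directional exchange property is superadditive. Moreover, a vector $z=(z_1,\dots,z_j)$ extends to a core allocation if and only if*
$$v(S)\le z(S)\le v(N)-v(N\setminus S)\qquad\text{for all }S\subseteq[1:j]. \tag{2}$$

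A river authority can therefore settle with the firms one at a time, starting upstream. As long as it respects (2), it never has to reopen a settlement, and every core allocation can be reached in this way.

## 5. Bargaining Sets

### 5.1. Constructing a Justified Objection

Given an allocation, we let each firm in turn raise its claim as far as it can with upstream partners, whose claims it must honor.

> **Algorithm 1 (Downstream sweep).** The input is an efficient vector $\alpha$.
>
> 1. For $i=1,\dots,n$, let $\eta_i$ be the unique value of $y_i$ at which $\max\{e(T,y):\max T=i\}=0$, and set $y_i=\max\{\alpha_i,\eta_i\}$.
> 2. Let $G=\{i:y_i>\alpha_i\}$.
> 3. Return $y$, $G$, and an inclusion-maximal coalition $S\supseteq G$ that is tight at $y$.

The claims in step 1 rely on different, overlapping coalitions. Theorem 1 ensures that a single coalition can honor all of them.

**Theorem 2.** *Let $e$ be a surplus function such that, for every $y$, the TU-game $e(\cdot,y)$ has the directional exchange property in the order $1,\dots,n$. Then*
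$$\mathcal M=\mathcal{MB}=\mathcal C\ne\varnothing .$$
*For an efficient $\alpha\notin\mathcal C$, Algorithm 1 is well defined and returns $G\neq\varnothing$ and $S\ne N$. The objection $(S,y)$ is justified in the sense of Mas-Colell. Every $i\in G$ has a justified objection, through $S$, against every $j\notin S$.*

*These conclusions hold for every SDG, with or without income effects, and for all games in Proposition 1.*

Free riding is essential to this result.

**Example 1.** Take a linear SDG with tolerance $3$ everywhere, capacities $(1,1,1,2,2)$ and slopes $(0,0,0,1,1)$. Let $\alpha=(\frac13,\frac13,\frac13,1,1)$.

If outsiders were held to their initial quotas $(1,1,1,0,0)$, the game would be $\min\{|S\cap[1:3]|,\ 2|S\cap\{4,5\}|\}$. Up to scaling, this is the market of Maschler (1976), and $\alpha\in\mathcal M\setminus\mathcal C$. For instance, when firm 4 objects together with two sellers, firm 5 can make those sellers the same offer.

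In the SDG, firm 4 would take the two units on their way to firm 5, so this counteroffer is unavailable. Algorithm 1 gives $y=(\frac13,\frac13,\frac13,\frac43,1)$, $G=\{4\}$ and, for example, $S=\{1,2,4\}$.

Algorithm 1 optimizes over disconnected coalitions, and this is computationally hard in general.

**Proposition 2.** *For linear SDGs with positive slopes and rational data, deciding whether a given vector belongs to $\mathcal M$ is coNP-complete. The same holds for $\mathcal{MB}$ and $\mathcal C$.*

### 5.2. Directional-convexity and Several Pollutants

Consider the inequalities
$$v(S)+v(T)\le v(S\cup T)+v(S\cap T)\quad\text{whenever all of }S\cap T\text{ is upstream of all of }T\setminus S. \tag{3}$$
Directional-convexity (Liu et al. 2023, Definition 3) requires a subset of them. These inequalities are preserved when games are added. Sums of SDGs arise when one agreement covers several pollutants with separable profits.

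**Theorem 3.** *(a) Some sum of eight linear SDGs with positive slopes, on 14 firms, satisfies (3) and has an individually rational vector outside the core that lies in the kernel, in $\mathcal M$ and in $\mathcal{MB}$.*

*(b) Some sum of two linear SDGs, on six firms, has an individually rational vector in $\mathcal{MB}\setminus\mathcal C$.*

The average of the eight games in (a) satisfies every linear inequality that is valid for all SDGs on 14 firms. No system of such inequalities can therefore imply Theorem 2.

## 6. The Kernel

By Theorem 2, the kernel of an SDG is contained in the core. The next theorem gives its position more precisely.

**Theorem 4.** *(a) The kernel of every SDG with transferable utility lies in the relative interior of the core.*

*(b) Consider the linear SDG on ten firms with tolerance $36$ everywhere and the data below. For every $t\in[41,42]$, the vector $\alpha^t$ is in the kernel, and $\max_{\varnothing\ne S\ne N}e(S,\alpha^t)=-t$. Hence the kernel contains a segment and is not contained in the least core.*

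| Firm | 1, 2 | 3, 4, 5 | 6 | 7, 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $u_i$ | 9 | 6 | 19 | 1 | 36 | 36 |
| $c_i$ | 1 | 1 | 200 | 200 | 1 | 16 |
| $\alpha^t_i$ | $480-10t$ | $7t-240$ | $3800-t$ | $200-t$ | $t$ | $t$ |

Firms 6 to 8 need 21 units, which one large and two small upstream firms can release in six ways. These six coalitions keep the upstream firms in balance with each other while $t$ varies.

## 7. Conclusion

In the SDG, the core is exactly the set of agreements that withstand bargaining by objections and counterobjections. This follows from the exchange property created by free riding in a line, and it needs neither concave profits nor transferable utility. Uniqueness of the kernel, the other classical bargaining property of convex games, fails.

Two questions remain open. We do not know whether two pollutants suffice to separate the Davis–Maschler bargaining set from the core. We also do not know the smallest number of firms for which the kernel of an SDG has more than one point.

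# Electronic Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Lemma 1

Let $z$ be a $T$-plan and $x$ an $S$-plan with $p_i(z)\le p_i(x)$. Define the *splice of $z$ with $x$ at $i$*, denoted $x'$, as follows. It equals $z$ on $[1:i]$. After $i$, members of $S$ discharge as in $x$, and the other firms are myopic.

By induction, $p_j(x')\le p_j(x)$ for all $j\ge i$. Indeed, the new level is $k_{j-1}p_{j-1}+x_j$ for a member and $\min\{b_j,k_{j-1}p_{j-1}+u_j\}$ for an outsider, and both are non-decreasing in $p_{j-1}$. An outsider $j>i$ also has $x'_j\ge x_j\ge a_j$. So $x'$ is a plan for $(T\cap[1:i])\cup S^{>i}$.

Let $\theta$ be the plan in which all firms are myopic. Every feasible $z$ satisfies $p_j(z)\le d_j=p_j(\theta)$, again by induction. Hence any plan can be spliced with $\theta$ at any position.

(a) Splice an optimal $T$-plan $z$ with $\theta$ at $i-1$. This gives $v(T\setminus i)\ge v(T)-f_i(z_i)\ge v(T)-f_i(u_i)$.

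(b) Let $x$ be an optimal $S$-plan. Since $i$ is myopic, $x_i=u_i$ or $p_i(x)=b_i$. In the first case, $x$ is an $(S\cup i)$-plan of value $v(S)+f_i(u_i)$. In the second case, we may splice $x$ with $\theta$ at $i$, and also $\theta$ with $x$ at $i$. The results are plans for $S^{<i}$ and $S^{>i}$ whose values sum to $v(S)$.

(c) We may assume that $T\ne\varnothing$. An optimal $R$-plan agrees with $\theta$ up to $\max T$. Splice an optimal $T$-plan with it at that position. ∎

### EC.1.2. Proof of Proposition 1

Let $T$ have tail $i\notin S$. In each case a deterministic pair $(S',T')$ suffices.

(a) If the first alternative of Lemma 1(b) holds, take $(S\cup i,\ T\setminus i)$ and use Lemma 1(a). Otherwise take $(T\cup S^{>i},\ S^{<i})$ and use Lemma 1(c).

(b) Take $(S\cup T,\ S\cap T)$.

(c) Let $D$ consist of $i$ and its descendants. An edge leaving $D$ must join $i$ to its parent, so it lies inside neither $S$ nor $T$. Hence $v(S)=v(S\cap D)+v(S\setminus D)$, and likewise for $T$. By superadditivity, we may take $S'=(S\setminus D)\cup(T\cap D)$ and $T'=(T\setminus D)\cup(S\cap D)$.

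(d) Take $(S\cup i,\ T\setminus i)$ if $i<n$, and $(T,S)$ if $i=n$. ∎

### EC.1.3. Proof of Theorem 1

*(i) ⇒ (ii).* Let $y$ be unblocked, and let $S$ be the tight coalition that maximizes $\sum_{j\in S}2^j$. Suppose that a tight $T$ has tail $i\notin S$, and take $(S',T')$ from Definition 1. Then
$$\mathbb E[e(S',y)+e(T',y)]\ge e(S,y)+e(T,y)=0.$$
No surplus is positive, so $S'$ is tight with probability one. Since $T'\subseteq[1:i-1]$, the condition on indicator vectors forces $S'\cap[i:n]=S^{>i}\cup i$ with probability one. This contradicts the choice of $S$.

*(ii) ⇒ (iii).* Define recursively
$$y_i=\max\Big\{\alpha_i,\ \max_{A\subseteq[1:i-1]}\big(v(A\cup i)-y(A)\big)\Big\}.$$
Then $y$ is unblocked and $y\ge\alpha$, so $y(B)\ge v_\alpha(B)$ for every $B$. Each $i$ with $y_i>\alpha_i$ is the tail of a tight coalition.

Fix $j$. The tight coalitions at $y+\mathbf 1_{[j+1:n]}$ are exactly the subsets of $[1:j]$ that are tight at $y$. By (ii), one of them, $S$, contains every $i\le j$ with $y_i>\alpha_i$. Hence
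$$y([1:j])=v(S)+\alpha([1:j]\setminus S)\le v_\alpha([1:j]).$$
So equality holds for all $j$. Thus $y$ is the downstream incremental allocation of $v_\alpha$, and it lies in the core of $v_\alpha$.

*(iii) ⇒ (i).* Put $w(B)=v_\alpha(B)-\alpha(B)=\max_{A\subseteq B}\{v(A)-\alpha(A)\}$. The core constraint for $N\setminus i$ gives
$$w(N\setminus i)+w([1:i])\le w(N)+w([1:i-1]). \tag{4}$$
Let $T$ have tail $i\notin S$, and put $R=S^{>i}$. For $\pi\in\mathbb R^{i-1}$ and $B\subseteq[i:n]$, define
$$\phi_\pi(B)=\max_{A\subseteq[1:i-1]}\{v(A\cup B)-\pi(A)\}.$$
Choose $\alpha$ equal to $\pi$ on $[1:i-1]$, to $-L$ on $R\cup i$, and to $L$ elsewhere. For large $L$, the four terms of (4) are, in order,
$$\phi_\pi(R)+L|R|,\qquad \phi_\pi(\{i\})+L,\qquad \phi_\pi(R\cup i)+L(|R|+1),\qquad \phi_\pi(\varnothing).$$
Therefore, for every $\pi$,
$$\phi_\pi(R\cup i)+\phi_\pi(\varnothing)\ \ge\ \phi_\pi(R)+\phi_\pi(\{i\})\ \ge\ v(S)+v(T)-\pi(S^{<i})-\pi(T^{<i}). \tag{5}$$

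Now maximize $\mathbb E[v(A\cup R\cup i)+v(A')]$ over random pairs $A,A'\subseteq[1:i-1]$, subject to $\mathbb E[\mathbf 1_A+\mathbf 1_{A'}]=\mathbf 1_{S^{<i}}+\mathbf 1_{T^{<i}}$. This linear program is feasible and bounded. By duality its value is
$$\min_\pi\{\phi_\pi(R\cup i)+\phi_\pi(\varnothing)+\pi(S^{<i})+\pi(T^{<i})\},$$
which is at least $v(S)+v(T)$ by (5). An optimal solution gives the required pair $(A\cup R\cup i,\ A')$. ∎

### EC.1.4. Proof of Corollary 1

Let $y$ be the downstream incremental allocation of $v_\alpha$. By Theorem 1, $y\ge\alpha$ and $y(B)\ge v(B)$ for every $B$.

For disjoint $S$ and $T$, set $\alpha=-L$ on $S\cup T$ and $\alpha=L$ elsewhere. For large $L$, we have $y(N)=v_\alpha(N)=v(S\cup T)+\alpha(N\setminus(S\cup T))$. Hence $v(S)+v(T)\le y(S\cup T)\le v(S\cup T)$.

Condition (2) is necessary, by the core constraints for $S$ and $N\setminus S$. Conversely, assume (2), and set $\alpha=z$ on $[1:j]$ and $\alpha=-L$ elsewhere. For large $L$, the upper bounds in (2) give $v_\alpha(N)=v(N)$, so $y$ is in the core of $v$. The lower bounds give $v_\alpha([1:i])=z([1:i])$ for all $i\le j$, so $y$ extends $z$. ∎

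### EC.1.5. Proof of Theorem 2

Whenever $y$ is unblocked, we may apply Theorem 1(ii) and Corollary 1 to the TU-game $e(\cdot,y)$ at the zero vector. Thus some tight coalition contains all tails of tight coalitions, and a disjoint union of tight coalitions is tight.

*The core is non-empty.* Once $y_1,\dots,y_{i-1}$ are fixed, $\max\{e(T,y):\max T=i\}$ is a decreasing bijection of $\mathbb R$ in $y_i$. So $\eta_i$ is well defined. Run step 1 with $y_i=\eta_i$. The result is unblocked, and every player is the tail of a tight coalition. Hence $N$ is tight and $y\in\mathcal C$.

*The Mas-Colell objection.* Run Algorithm 1 from an efficient $\alpha\notin\mathcal C$. The vector $y$ is unblocked and $\alpha$ is not, so $G\neq\varnothing$. Each member of $G$ is the tail of a tight coalition, so the coalition $S$ in step 3 exists. We have $S\ne N$, because $e(N,y)<e(N,\alpha)=0$. The pair $(S,y)$ is an objection, and it is justified because $y$ is unblocked.

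*The Davis–Maschler objection.* Fix $i\in G$ and $j\notin S$. Choose $\beta_i$ strictly between $\alpha_i$ and $y_i$. Put $\beta_l=y_l+\varepsilon$ on $S\setminus i$, and $\beta_l=y_l=\alpha_l$ outside $S$. At $\varepsilon=0$ we have $e(S,\beta)>0$, so we may fix $\varepsilon>0$ with $e(S,\beta)\ge0$. Every member of $S$ then gains strictly.

Let $T$ contain $j$ but not $i$. If $T$ meets $S$, then $e(T,\beta)<e(T,y)\le0$. If $T$ is disjoint from $S$, then $e(T,\beta)=e(T,y)$. This number is negative, since otherwise $S\cup T$ would be a larger tight coalition. So the objection is justified.

*Applications.* For a game in Proposition 1, $e(\cdot,y)$ differs from $v$ by an additive game, so the hypothesis holds.

With income effects, each $F_i$ is continuous, non-decreasing in $x_i$, and a decreasing bijection of $\mathbb R$ in $\alpha_i$. By compactness of the set of plans, the function (1) is continuous and strictly decreasing in each member's utility. The bounds $F_i(a_i,\cdot)\le F_i(x_i,\cdot)\le F_i(u_i,\cdot)$ show that it is onto in each such coordinate. So (1) is a surplus function. Finally, $e(\cdot,y)$ is the SDG with profits $F_i(\cdot,y_i)$, and Proposition 1(a) applies to it. ∎

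### EC.1.6. Proof of Proposition 2

By Theorem 2, it suffices to treat $\mathcal C$. Efficiency is checked by linear programming. To certify a violated core constraint, give the coalition and state for each outsider whether $x_i=u_i$ or $p_i(x)=b_i$. The best plan with this pattern is found by linear programming. So the problem is in coNP.

For hardness, take a Subset Sum instance with positive integers $q_1,\dots,q_m$, total $Q$, and integer target $0<D<Q$. Use tolerance $Q$ everywhere. Firm $i\le m$ has capacity $q_i$ and slope $1$. Firm $g=m+1$ has capacity $D$ and slope $5$. Firm $h=m+2$ has capacity $Q$ and slope $3$. Set
$$\alpha_i=2q_i,\qquad \alpha_g=3D-\tfrac12,\qquad \alpha_h=Q-D+\tfrac12 .$$
For $R\subseteq[1:m]$ with $w=q(R)$, the values are
$$v(R)=w,\qquad v(R\cup g)=w+4\min\{w,D\},$$
$$v(R\cup h)=\max\{w,3(w-D)\},\qquad v(R\cup\{g,h\})=3w+2\min\{w,D\}.$$
Thus $\alpha$ is efficient, and only coalitions of the form $R\cup g$ can have positive surplus. Their surplus is $\frac12-\max\{3(D-w),\,w-D\}$, which is positive exactly when $w=D$. ∎

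### EC.1.7. Proof of Theorem 3

(a) Let $N=[1:14]$. For $k\in[1:7]$, put $r_k(S)=|(S\cap[1:7])\setminus k|$. Let $v_k(S)=\min\{2,r_k(S)\}$ if $7+k\in S$, and $v_k(S)=0$ otherwise. Let $v_0(N)=7$, and $v_0(S)=0$ for $S\ne N$.

Each of these games differs from a linear SDG by an additive game.

- For $k\ge1$, use tolerance $6$. The firms in $[1:7]\setminus k$ have capacity $1$, firm $7+k$ has capacity $2$, and all others have capacity $0$. Firm $7+k$ has slope $2$, and all others have slope $1$. This SDG is $v_k+r_k$.
- For $k=0$, let all tolerances and capacities be $7$. Firm 14 has slope $2$, and all others have slope $1$. This SDG has value $v_0(S)+7$ if $1\in S$, and $0$ otherwise.

Additive games preserve (3) and translate all the solution concepts. It therefore suffices to study $v=v_0+\dots+v_7$.

The game $v_0$ is convex. Consider $v_k$ with $k\ge1$, and a pair $S,T$ as in (3). If $7+k\in S\cap T$, then $T\setminus S$ misses $[1:7]$, so $v_k(T)=v_k(S\cap T)$. Otherwise one of $v_k(S)$ and $v_k(T)$ is zero. In both cases (3) follows from monotonicity. Hence $v$ satisfies (3), and in particular it is superadditive.

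Let $\alpha$ equal $2$ on $[1:7]$ and $1$ on $[8:14]$. It is individually rational, and $\alpha(N)=21=v(N)$. Let $S\ne N$ have $h$ members in $[1:7]$. Its surplus is at most $-2h$ if $h\le1$, at most $5-4$ if $h=2$, and at most $7-2h$ if $h\ge3$. So the largest surplus is $1$. It is attained by the coalitions
$$S_P=P\cup\{7+k:k\in[1:7]\setminus P\},\qquad P\subseteq[1:7],\ |P|=2.$$

For any distinct $i$ and $j$, some $S_P$ contains $j$ but not $i$. Indeed, this prescribes the membership in $P$ of at most two indices, and the prescriptions never conflict. Hence every $s_{ji}(\alpha)$ equals $1$, and $\alpha$ is in the kernel but not in the core.

Let $(S,\beta)$ be an objection with gains $g=\beta-\alpha$. Then $g(N)\le e(S,\alpha)\le1$. If $g_i>0$, every $S_P$ that omits $i$ has $e(S_P,\beta)=1-g(S_P)\ge g_i>0$. Such an $S_P$ can be chosen to contain any given $j\ne i$. So $\alpha\in\mathcal M\cap\mathcal{MB}$.

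(b) The first game has capacities $(1,2,1,1,1,0)$, tolerances $(1,3,3,4,4,4)$ and slopes $(0,0,1,0,1,0)$. The second has capacities $(1,0,0,1,0,1)$, tolerance $2$ everywhere and slopes $(0,0,0,0,0,1)$.

Call $\{1,2\}$, $\{2,4\}$ and $\{1,4\}$ the suppliers of firms 3, 5 and 6, respectively. In the sum of the two games, the value of $S$ is the number of firms in $S\cap\{3,5,6\}$ that have a supplier in $S$.

The vector $\alpha=(\frac12,\dots,\frac12)$ is efficient and individually rational. Its largest surplus is $\frac12$, attained by $\{1,3,6\}$, $\{2,3,5\}$ and $\{4,5,6\}$. The gains of any objection therefore total at most $\frac12$. Each firm lies in at most two of these three coalitions, so one of them receives gains of at most $\frac13$ and keeps a positive surplus. Hence $\alpha\in\mathcal{MB}\setminus\mathcal C$. ∎

### EC.1.8. Proof of Theorem 4

(a) Let $\alpha$ be in the kernel. Then $\alpha\in\mathcal M=\mathcal C$. Throughout, tightness refers to $\alpha$. Since no surplus is positive, Lemma 1 gives the following fact.

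> (∗) Let $S$ and $T$ be tight, and let $T$ have tail $i\notin S$. Then either $S\cup i$ and $T\setminus i$ are both tight, or $T\cup S^{>i}$ and $S^{<i}$ are both tight.

Put two firms in the same *block* if they belong to the same tight coalitions. Every tight coalition is a union of blocks. Number the blocks $B_1,\dots,B_r$ so that their tails satisfy $t_1<\dots<t_r$. Since $s_{ij}=s_{ji}$, for every ordered pair of distinct blocks some tight coalition contains the first and avoids the second.

*Step 1: each $t_q$ is the tail of a tight coalition.* Choose a tight $T\supseteq B_q$ with the earliest possible tail $t_m$. Suppose that $m>q$, and take a tight $S\supseteq B_q$ that avoids $B_m$. By (∗), $T\setminus t_m$ or $S^{<t_m}$ is tight. Both contain $B_q$ and have an earlier tail than $T$, a contradiction.

*Step 2: each $N\setminus B_s$ is tight.* We use downward induction on $s$. Among tight coalitions avoiding $B_s$, let $S$ maximize the weight $\sum_{l:B_l\subseteq S}2^l$. Suppose that $S$ also misses a block $B_q$ with $q\ne s$.

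Among tight coalitions that contain $B_q$ and avoid $B_s$, choose $R$ with the earliest tail $t_m$. Subject to this, choose $R$ inclusion-maximal.

If $m=q$, then (∗) shows that $S\cup t_q$ or $R\cup S^{>t_q}$ is tight. This tight coalition avoids $B_s$, and it contains $B_q$ and every later block of $S$. It has greater weight than $S$, a contradiction.

So $m>q$. Then $q>s$, because otherwise the coalition from Step 1 with tail $t_q$ would avoid $B_s$ and give $m=q$.

We claim that $R$ contains $t_l$ whenever $q<l<m$. If not, Step 1 and (∗) make $R\cup t_l$ or $R^{<t_l}$ tight, and each contradicts the choice of $R$.

By the induction hypothesis, $N\setminus B_m$ is tight. Apply (∗) to this coalition and $R$. The set $R\setminus t_m$ is not tight, by the choice of $R$. Hence $R\cup[t_m+1:n]$ is tight. It avoids $B_s$ and contains $B_q,\dots,B_r$, so it has greater weight than $S$. This contradiction completes Step 2.

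*Step 3.* Let $\beta$ be any core allocation. Step 2 gives $\beta(B_s)\le v(N)-v(N\setminus B_s)=\alpha(B_s)$ for all $s$. Efficiency forces equality throughout. So every core constraint that is tight at $\alpha$ is tight on the whole core, which places $\alpha$ in the relative interior.

(b) Write $\sigma(S)=\alpha^t(S)-v(S)$ and $P=S\cap\{6,7,8\}$, and let $x$ be an optimal $S$-plan. The slopes give
$$v(S)\le16\,x(S)+184\,u(P). \tag{6}$$
For $S=N$, the right side is at most $4440$. This value is attained by the plan $x^*=(0,0,0,0,0,19,1,1,0,15)$. Thus $v(N)=4440=\alpha^t(N)$.

We now show that $\sigma(S)\ge t$ for $\varnothing\ne S\ne N$.

*Case 1: $10\in S$ and $x_{10}>0$.* The tolerance is not reached before firm 10, so every outsider discharges at capacity. In particular $9\in S$, and $x(S)\le36-u(N\setminus S)$. By (6),
$$\sigma(S)\ge\sum_{i\in[1:5]\setminus S}(16u_i-\alpha_i^t)+\sum_{i\in[6:8]\setminus S}(200u_i-\alpha^t_i).$$
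There is at least one term. Each term equals $10t-336$, $336-7t$ or $t$, and is at least $t$.

*Case 2: $10\notin S$ or $x_{10}=0$.* Let $h=|S\cap\{1,2\}|$ and $l=|S\cap\{3,4,5\}|$. Outsiders among the first five firms always discharge at capacity. All remaining firms together therefore discharge at most $9h+6l$, and so $v(S)\le9h+6l+199\,x(P)$.

Put $A=471-10t$ and $B=7t-246$. Then $A\ge B\ge t$ and $A+2B=4t-21$, and
$$\sigma(S)\ge hA+lB+t\,|S\cap\{9,10\}|+u(P)-t|P|+199\big(u(P)-x(P)\big).$$

- If $P=\varnothing$, then $\sigma(S)\ge t|S|\ge t$.
- If $u(P)-x(P)\ge1$, then $\sigma(S)\ge199-3t\ge t$.
- Otherwise $P\ne\varnothing$ and $u(P)-x(P)<1$, so every member of $P$ discharges a positive amount. Then $x_6>18$: either $6\in P$, or firm 6 is an outsider that leaves room downstream and so operates at capacity. Hence $9h+6l>18$, which gives $h\ge1$ and $h+l\ge3$. It follows that $\sigma(S)\ge4t-21+u(P)-t|P|$. This bound equals $t$ if $|P|=3$, and is at least $2t-21\ge t$ if $|P|\le2$.

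Equality $\sigma(S)=t$ holds for three kinds of coalitions:

- the six coalitions formed by one of firms 1 and 2, two of firms 3 to 5, and all of firms 6 to 8, which can earn $4200$ and are paid $4200+t$;
- the coalitions $N\setminus6$, $N\setminus7$ and $N\setminus8$, for each of which $x^*$ is a plan;
- the singletons $\{9\}$ and $\{10\}$.

For any distinct $i$ and $j$, one of these contains $i$ but not $j$. Use a singleton if $i\ge9$, use $N\setminus j$ if $j\in[6:8]$, and use a coalition of the first kind otherwise. Hence $s_{ij}(\alpha^t)=-t$ for all $i\ne j$, and $\alpha^t$ is in the kernel.

For $t<42$, the largest surplus at $\alpha^t$ over proper non-empty coalitions exceeds that at $\alpha^{42}$. So $\alpha^t$ is not in the least core. ∎
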